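# Depth Separation Against Every Width and Every Tame Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix any width, any depth $l$, and any activation definable in an o-minimal structure, such as the ReLU, tanh, softplus or GELU. We construct a classification problem in $[0,1]^3$ on which all such networks have error close to $1/2$, whatever their weights. A logistic network with $2l+1$ hidden layers of 3 nodes makes no errors on it. The lower bound survives when the shallow network gets trainable activations and unlimited semialgebraic computation between layers. In that setting the depth, the dimension and the error bound are all optimal.

## 1 Overview

For $\sigma:\mathbb R\to\mathbb R$, let $\mathfrak N(\sigma;m,l)$ be the functions on $\mathbb R^3$ computed by $l$ hidden layers of at most $m$ nodes, followed by an affine output. Each node applies $\sigma$ to an affine function of the previous layer, with arbitrary real weights. A function $f$ predicts the label $\tilde f(x):=\mathbf 1[f(x)\ge1/2]$, and $\mathcal R_{\rm z}(f)$ is the fraction of a labeled sample that it gets wrong.

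Telgarsky (2015) gave problems on which ReLU networks of depth $l$ and width $m$ have error at least $1/6$, while a narrow network of depth about $2l\log_2(2m)$ has error zero. Here the deep network's size will not depend on $m$, and the shallow network may use almost any activation.

Call a function *tame* if it is definable in an o-minimal expansion of the real field. Examples are piecewise polynomials with finitely many pieces, the logistic function $s(\xi):=1/(1+e^{-\xi})$, tanh, softplus, ELU, SiLU, GELU, and analytic functions restricted to compact intervals (van den Dries, Macintyre and Marker, 1994; Speissegger, 1999).

**Theorem 1.1.** For every tame $\sigma$, all positive integers $l,m$, and every even $n\ge2$, there are $n$ labeled points in $[0,1]^3$ with
$$\min_{f\in\mathfrak N(s;3,2l+1)}\mathcal R_{\rm z}(f)=0\qquad\text{and}\qquad\min_{g\in\mathfrak N(\sigma;m,l)}\mathcal R_{\rm z}(g)\ge\frac12-\frac{6lm^2}{n}.$$

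For instance, no choice of width and tame activation lets two hidden layers solve every problem that 15 logistic nodes solve in five. Error $1/6$ is forced by $18lm^2$ points, where Telgarsky's theorem takes at least $8(2m)^l$.

Section 2 proves this through the stronger Theorem 1.2. Section 3 compares both with the known exponential separations.

### 1.1 Refined bounds

The refinement specifies the problem, enlarges the shallow class, and gives the exact error.

**The problem.** Fix $l\ge1$. With $s$ applied coordinatewise, define functions of $x\in\mathbb R^3$ by
$$a^{(0)}:=x,\qquad a^{(i+1)}:=M\,s(a^{(i)}),\qquad M:=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},$$
$$u:=s\big(a^{(2l-1)}_1\big),\qquad v:=a^{(2l-1)}_2\,s'\big(a^{(2l-1)}_1\big),\qquad U:=e^u,\qquad V:=e^v.$$
Fix $x^*\in(0,1)^3$ outside the null set excluded in Lemma 2.3, and put $c:=(U+V)(x^*)$. Near $x^*$, the surface $U+V=c$ is the graph of an analytic function $h$ over a small closed square $Q$, and $\partial_3(U+V)\neq0$ on this graph.

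The *$(n,\delta)$-pairs problem* draws $p_1,\dots,p_{n/2}$ independently and uniformly from $Q$. Its points are $(p_i,h(p_i)\pm\delta)$, labeled by $\mathbf 1[U+V>c]$. For small $\delta$, they lie in $[0,1]^3$ and each pair has opposite labels.

**The shallow class.** A *tame circuit* $g_\theta$ is a finite acyclic circuit with input $x\in\mathbb R^3$, parameters $\theta\in\mathbb R^W$, and two kinds of gates.

- A *free gate* applies any semialgebraic function, possibly discontinuous, to $x$, $\theta$ and earlier values. Sums, products, quotients, thresholds, maxima and ReLUs are free.
- An *activation gate* maps one earlier value $\gamma$, its *argument*, to $\phi(\gamma;\theta)$. The functions $\phi$ may differ between gates, and must be definable in a common o-minimal structure.

The *height* of a gate is the largest number of activation gates on a path ending at it, itself included. The circuit's height is the largest height of a gate.

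**Theorem 1.2.** Let $g_\theta$ be a tame circuit of height at most $l$ with $W$ parameters, and let $n\ge2$ be even. With probability tending to 1 as $\delta\to0$, the $(n,\delta)$-pairs problem satisfies
$$\min_{f\in\mathfrak N(s;3,2l+1)}\mathcal R_{\rm z}(f)=0\qquad\text{and}\qquad\min_{\theta\in\mathbb R^W}\mathcal R_{\rm z}(g_\theta)\ge\frac12-\frac Wn.$$

Thus each parameter gains at most one point over guessing. Four features of this statement cannot be improved.

1. *The error.* For $1\le W\le n/2$, a surface $x_3=q(x_1)$ with $q$ a polynomial of degree below $W$ almost surely splits $W$ pairs. This attains $1/2-W/n$.
2. *The depth.* Any $2l$ logistic layers form a circuit of height $l$, since $s(b+\sum_iw_is(\gamma_i))$ is a rational function of the gates $\exp(w_is(\gamma_i))$ and the parameter $e^b$.
3. *The dimension.* In the plane, cell decomposition expresses any logistic network's label through comparisons involving $x_2$ and finitely many tame functions of $(x_1;\theta)$. This has height 1.
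4. *The deep activation.* It cannot be the ReLU, since ReLU networks have height 0.

The proof gives no explicit bound on $\delta$. It also leaves open whether $2l+1$ can be lowered for the plain layered networks of Theorem 1.1.

## 2 Analysis

Nearly all the work is in the lower bound. The upper bound is a direct construction.

### 2.1 Lower bound

Fix the circuit. By Speissegger (1999), we may assume its o-minimal structure also defines $\exp$. We use the following standard facts (van den Dries, 1998):

- First-order definitions preserve definability.
- The members of a definable family of subsets of $\mathbb R$ have boundedly many components.
- Definable functions are $C^r$ off a set of lower dimension, and boundaries have dimension below that of the ambient space.
- Dimension is subadditive over fibers and does not grow under projection.

Let $S_{\theta,\delta}$ be the set of $p\in Q$ for which $\tilde g_\theta$ differs on the two points $(p,h(p)\pm\delta)$. Let $\eta(\delta)\geq 0$ be the supremum, over $\theta$ and $p\in S_{\theta,\delta}$, of the sup-norm distance from $p$ to $\partial S_{\theta,\delta}$. The central lemma says that the circuit cannot follow the surface along any patch.

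**Lemma 2.1.** $\eta(\delta)\to0$ as $\delta\to0$.

Before proving this, we convert it into a count of points.

**Lemma 2.2.** With probability tending to 1 as $\delta\to0$, every $S_{\theta,\delta}$ contains at most $W$ of the $p_i$.

*Proof.* For a definable family of null subsets $Z$ of a box in $\mathbb R^k$, and $\eta\le1$,
$$\operatorname{vol}\big(Z+[-\eta,\eta]^k\big)=O(\eta)\quad\text{uniformly in }Z.\tag{2.1}$$
To see this, thicken one coordinate at a time. Axis-parallel lines meet each intermediate set in boundedly many intervals, so each thickening adds volume $O(\eta)$.

The set $Z_\delta:=\bigcup_\theta(\partial S_{\theta,\delta})^{W+1}\subseteq\mathbb R^{2W+2}$ has dimension at most $W+(W+1)$, so it is null. Every point of $\bigcup_\theta S_{\theta,\delta}^{W+1}$ is within $\eta(\delta)$ of $Z_\delta$. By (2.1) and Lemma 2.1, the volume of this union tends to 0. A union bound over the $(W+1)$-element subsets of the sample finishes the proof. ∎

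The idea behind Lemma 2.1 is as follows. The function $s(a)$ has a complex pole where $e^a=-1$, and its exponential has an essential singularity there. For deep $a$, the direction $\nabla a$ is independent of everything available as a gate's argument. Consequently the gates, and even their limits, produce at worst powers and logarithms at this pole. A tame function need not extend to complex arguments, so the argument is carried out with formal series.

#### The surface

**Lemma 2.3.** For almost every $x^*$, we have $\partial_3(U+V)(x^*)\ne0$, and the $6l+4$ functions $a^{(0)},\dots,a^{(2l)},U$ are algebraically independent over $\mathbb R$ on the graph of $h$.

*Proof.* We use the theorem of Ax (1971). If analytic functions $\lambda_1,\dots,\lambda_k$ on a connected manifold are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(\lambda,e^\lambda)$ has transcendence degree at least $k$ plus the generic rank of the Jacobian of $\lambda$.

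Since $\mathbb Q(e^{a^{(i)}})=\mathbb Q(a^{(i+1)})$, induction with Ax's theorem shows that $a^{(0)},\dots,a^{(2l)}$ are algebraically independent on $\mathbb R^3$. The field $B$ that they generate is closed under differentiation. As $v=a_2^{(2l-1)}u(1-u)$, the $6l+2$ functions $a^{(0)},\dots,a^{(2l-1)},u,v$ are linearly independent modulo constants. One more application shows that $U,V$ are algebraically independent over $B$.

Each $a^{(i)}$ has invertible Jacobian, so $\nabla u,\nabla v$ are linearly independent. For each nontrivial rational combination $\lambda$ of the $6l+2$ functions, it follows that $\nabla\lambda\times(U\nabla u+V\nabla v)\not\equiv0$. Also $\partial_3(U+V)\not\equiv0$, since $\partial_3u>0$.

Choose $x^*$ outside these countably many zero sets. Then no $\lambda$ is constant on the graph of $h$, and Ax's theorem gives transcendence degree at least $6l+4$ there. Since $V=c-U$ on the graph, the listed functions generate the field in question. ∎

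#### Fields of limits

Suppose from now on that Lemma 2.1 fails. Then there are $\delta_\nu\to0$, parameters $\theta_\nu$, and an open square $Q_0$ with rational corners contained in every $S_{\theta_\nu,\delta_\nu}$.

For $p\in Q_0$, let $h_\nu(p)$ be the infimum of the $\xi\ge h(p)-\delta_\nu$ at which the prediction for $(p,\xi)$ differs from that for $(p,h(p)-\delta_\nu)$. Then $|h_\nu-h|\le\delta_\nu$, and
$$\tilde g_{\theta_\nu}\text{ is not locally constant at any point of the graph }\Sigma_\nu\text{ of }h_\nu.\tag{2.2}$$

Fix a nonprincipal ultrafilter on the indices. The phrase "most $\nu$" and all limits in $\nu$ refer to it. Call a sequence of sets or functions *admissible* if one first-order formula defines it from $(\theta_\nu,\delta_\nu)$. The formula may use $+,\cdot,<,\exp,c,h$, the gate functions, and the finitely many real coefficients of the free gates.

There are countably many admissible sequences. Let $R$ be the field of admissible sequences of numbers, modulo equality for most $\nu$. Their finite limits form a countable field $\bar R\subseteq\mathbb R$.

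Almost every $p_0\in Q_0$ has the following properties.

- **(G1)** If an admissible sequence of sets contains $p_0$ for most $\nu$, it contains one fixed neighborhood of $p_0$ for most $\nu$.
- **(G2)** If $f_\nu$ is admissible and $\lim f_\nu(p_0)$ is finite, then $\lim\nabla f_\nu(p_0)$ is finite.
- **(G3)** The values of $a^{(0)},\dots,a^{(2l)},U$ at $(p_0,h(p_0))$ are algebraically independent over $\bar R$.

To check these, write $A^\circ$ for the open set of points with a neighborhood inside most $A_\nu$. Compactness gives $\operatorname{vol}A^\circ\le\lim\operatorname{vol}A_\nu$. A point violating (G1) for $A_\nu$ lies in $(\partial A_\nu+[-\eta,\eta]^2)^\circ$ for every $\eta>0$, so such points form a null set by (2.1).

For (G2), the sets $\{|f_\nu|\le q,\ |\partial_if_\nu|\ge k\}$ have volume $O(q/k)$, by the mean value theorem on axis-parallel lines. Apply (G1) and let $k\to\infty$. Property (G3) follows from Lemma 2.3 and the countability of $\bar R$.

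Fix such a $p_0$. Let $\mathbb H$ be the admissible sequences of functions on $Q_0$, identified when they agree at $p_0$ for most $\nu$. This is a real closed field, and by (G1) differentiation in $p$ is well defined on it.

Call $f\in\mathbb H$ *bounded* if its *residue* $\bar f:=\lim f_\nu(p_0)$ is finite. Write $f\prec g$ if $f/g$ has residue 0. Write $f\asymp g$, and say that $f,g$ have the same *size*, if that residue is finite and nonzero. For a subfield $L$, let $\bar L\subseteq\mathbb R$ be its field of residues and $L^{\rm rc}$ its real closure. Two standard facts about valuations will be used:

- Adjoining bounded elements whose residues are algebraically independent over $\bar L$ creates no new sizes, and extends $\bar L$ by exactly those residues.
- Taking the real closure adds only roots of existing sizes, and replaces $\bar L$ by its real closure.

A derivation is *small* if it preserves both boundedness and the property $f\prec1$. It then acts on residues. Differentiation in $p$ is small: (G2) gives the first condition, and writing $f=\pm g^2$ gives the second. For a small derivation $D$, differentiating $1/H$ and $f/H$ shows that
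$$H\text{ unbounded},\ |f|\le|H|\quad\Longrightarrow\quad Df\prec H^2.\tag{2.3}$$

Let $N:=(-\nabla h_\nu,1)\in\mathbb H^3$. Since $h_\nu-h\prec1$, the residue $\bar N$ is parallel to that of $U\nabla u+V\nabla v$. A bounded vector in $\mathbb H^3$ orthogonal to $N$ differentiates along $\Sigma_\nu$, and so is a small derivation of $\mathbb H$.

We also need functions defined off the surface. A *germ* is an admissible sequence of functions on $\mathbb R^3$ that, for each $r$, is $C^r$ near $P_\nu:=(p_0,h_\nu(p_0))$ for most $\nu$. Two germs are equal if they agree near $P_\nu$ for most $\nu$. These neighborhoods may shrink with $\nu$.

A *germ field* is a field of germs containing $R$. Its elements have locally constant sign, and restriction to $\Sigma_\nu$ embeds it in $\mathbb H$. Germ fields have three closure properties.

- One can adjoin any germ whose restriction is transcendental over the field, since nonzero polynomials in it do not vanish at $P_\nu$.
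- The real closure is again a germ field, since simple roots extend uniquely and smoothly by the implicit function theorem.
- A real closed germ field is closed under free gates. Indeed, the gate's value at $P_\nu$ is that of some field element. The polynomial sign conditions expressing this persist near $P_\nu$.

Call a real closed germ field *stable* if it is closed under the partial derivatives $\partial_1,\partial_2,\partial_3$ in $x$. We will place the circuit's output in a stable field. This contradicts (2.2), because $g_{\theta_\nu}-1/2$ would then have locally constant sign.

#### Adding one gate

Let $K$ be stable, and let $\gamma\in K$ have $\nabla\gamma\ne0$. Choose $k$ maximizing $|\partial_k\gamma|$, and let $X_1,X_2$ be the vector fields $\partial_i-(\partial_i\gamma/\partial_k\gamma)\partial_k$ for $i\ne k$. They have bounded coefficients, annihilate $\gamma$, and commute.

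Call $\gamma$ *transverse* if $\langle N,X_2\rangle\asymp1$. In that case put
$$\pi:=-\frac{\langle N,X_1\rangle}{\langle N,X_2\rangle},\qquad D:=X_1+\pi X_2.$$
Then $D$ is a small derivation of $\mathbb H$, and $\gamma$ has nonzero gradient along $\Sigma_\nu$.

Let $C_\gamma$ consist of all $\phi_\nu\circ\gamma$, where $\phi_\nu$ is an admissible sequence of univariate functions. These are germs: by (G1), $\gamma(P_\nu)$ avoids the finitely many points where $\phi_\nu$ is not $C^r$. Moreover,
$$e\in\mathbb H^\times,\ De/e\text{ bounded}\quad\Longrightarrow\quad e\asymp w\text{ for some }w\in C_\gamma.\tag{2.4}$$
For the proof, exchange the two coordinates of $p$ if necessary, so that the level curves of $\gamma$ in $Q_0$ have slope at most 1 in absolute value. By (G1), this and the bound on $De/e$ hold on a fixed neighborhood of $p_0$. Choose there a vertical segment with rational endpoints that the level curve through $p_0$ must meet. The function $\gamma$ is monotone on it, so we can define $\phi_\nu$ by requiring $\phi_\nu\circ\gamma=e$ on the segment. Integrating the derivative of $\log|e|$ along the level curve gives (2.4).

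To *adjoin $C_\gamma$ to $K$*, start from $L=K$ and run through the countable set $C_\gamma$ twice, replacing $L$ by $L^+:=L(w)^{\rm rc}$ at each element $w$. In the first pass, skip $w$ unless it is nonzero and its size is absent from $L$.

**Lemma 2.4.** Suppose this procedure has reached a real closed germ field $L$, closed under $X_1,X_2$, with $\bar\pi\notin\bar L$. Then $X_1,X_2$ are small on $L$, and the next field $L^+$ is a germ field closed under them. Furthermore:

(a) In the first pass, $\bar L^+=\bar L$, and every size in $L^+$ is that of some $b|w|^q$ with $b\in L$ and $q\in\mathbb Q$.

(b) In the second pass, $L^+$ has no new sizes. If $\bar L^+\ne\bar L$, some $b\in L$ has the following property. For every $e\in L$ with $e\asymp w-b$, the element $z:=(w-b)/e$ has residue transcendental over $\bar L$, the field $\bar L^+$ is algebraic over $\bar L(\bar z)$, and
$$X_iz=A_iz+B_i,\qquad\text{where }A_i:=-X_ie/e\text{ and }B_i:=-X_ib/e\text{ are bounded}.$$

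*Proof.* Since $\bar\pi\notin\bar L$, the two terms of $X_1f+\pi X_2f$ cannot cancel to leading order. Thus, unless both sides vanish,
$$Df\asymp\max_i|X_if|\qquad(f\in L).\tag{2.5}$$
This gives smallness.

Suppose $w$ and some $b\in L$ have the same restriction. Then $Db=0$, so $X_1b=X_2b=0$. Hence $w-b$ is constant on the local level surfaces of $\gamma$. These all meet $\Sigma_\nu$, so $w=b$ and nothing is adjoined. Otherwise the restriction of $w$ is transcendental over $L$, and $L^+$ is a germ field. It is closed under $X_i$ because $X_iw=0$.

For (a), the nonzero terms of a polynomial in $w$ have distinct sizes, so one dominates. Both assertions follow.

For (b), we first show that each $y=w-b$ has a size present in $L$. If $H:=Dy/y$ is bounded, this follows from (2.4) and the first pass. Otherwise put $\mu:=\max_i|X_ib|\asymp Dy$. By (2.3),
$$D^2y/Dy=H+DH/H\asymp H.$$
The ratio $\mu/Dy\asymp1$ has bounded logarithmic derivative, so $D\mu/\mu\asymp H$. Therefore $y=Dy/H\asymp\mu^2/\max_i|X_i\mu|$, which lies in $L$.

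Polynomials in $w$ are products of constants and factors $w-b$ or $(w-b)^2+b'^2$. Hence there are no new sizes. If $(w-b)/e$ has residue in $\bar L$ whenever $e\asymp w-b$, the same factorization shows $\bar L^+=\bar L$. Otherwise we obtain $z$ with transcendental residue, and $L(w)=L(z)$.

It remains to bound $A_i$ and $B_i$. Direct differentiation gives
$$A_1B_2-A_2B_1=X_1B_2-X_2B_1.$$
Suppose $H:=\max_i\{|A_i|,|B_i|\}$ is unbounded. The right side is $\prec H^2$ by (2.3) and (2.5). So the residues of $(A_i/H,B_i/H)$ form a matrix of rank one over $\bar L$, say with rows $n_i(\alpha,\beta)$. Since $Dz$ is bounded,
$$0=\overline{Dz/H}=(n_1+\bar\pi n_2)(\alpha\bar z+\beta).$$
Both factors are nonzero, since $\bar\pi,\bar z\notin\bar L$. This is a contradiction. ∎

#### Expansions at a pole

For an algebraically closed field $\kappa$ of characteristic 0, define
$$\mathbb S(\kappa):=\bigcup_k\kappa\{\!\{\ell_k^{-1}\}\!\}\cdots\{\!\{\ell_1^{-1}\}\!\}\{\!\{t\}\!\}.$$
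The double braces denote Puiseux series, and the symbols $\ell_1=\log(1/t)$, $\ell_{k+1}=\log\ell_k$ are differentiated as their names suggest. Let $\operatorname{ord}f$ be the least exponent of $t$ in $f$.

This field is algebraically closed. The derivation $d/dt$ has kernel $\kappa$ and is onto. For surjectivity, integrate by parts when the exponent of $t$ is not $-1$; otherwise change variable to $1/\ell_1$ and induct on $k$. If $\operatorname{ord}\alpha\ge0$, then $\alpha$ has an antiderivative of order at least 1, which can be exponentiated. Hence every equation $dz/dt=\alpha z+\beta$ with $\operatorname{ord}\alpha\ge0$ is solvable in $\mathbb S(\kappa)$, and has a nonzero solution when $\beta=0$.

A *regular derivation* is a derivation $\partial$ of $\kappa[[t]]$, extended termwise to $\mathbb S(\kappa)$. Explicitly, $\partial f$ is $(\partial t)\,df/dt$ plus the series obtained by applying $\partial$ to the coefficients in $\kappa$. Two consequences follow.

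- **(E1)** $\operatorname{ord}(\partial f/f)\ge-1$. If $\partial t=0$, then $\operatorname{ord}(\partial f/f)\ge0$.
- **(E2)** Let $\mathcal L$ be a linear differential operator in regular derivations $\partial_i$, with coefficients in $\kappa[[t]]$. Suppose its principal symbol, evaluated at $(\partial_it)_i$, is a unit of $\kappa[[t]]$. Then $\mathcal Lf=0$ implies $\operatorname{ord}f\ge0$.

For (E2), let $\mathcal L$ have order $k$ and suppose $\rho:=\operatorname{ord}f<0$. The leading term of $\mathcal Lf$ is that of $f$, times $\rho(\rho-1)\cdots(\rho-k+1)t^{-k}$, times the constant term of the unit. This is nonzero.

Let $F$ be a field with a finite set $\Delta$ of commuting derivations. An *expansion* of $F$ is an embedding in some $\mathbb S(\kappa)$, together with an extension of $\Delta$ to commuting regular derivations.

**Lemma 2.5.** Let $F\subseteq F^+$ be $\Delta$-fields, and let $F$ have an expansion in $\mathbb S(\kappa)$. Let $X$ be a combination of $\Delta$ with coefficients in $F\cap\kappa[[t]]$, such that $Xt$ is a unit. Suppose $F^+$ arises by successively adjoining algebraic elements and solutions of
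$$Xz=\alpha z+\beta,\qquad\alpha\in F,\quad\operatorname{ord}\alpha\ge0,$$
with $\beta$ in the field built so far. Then the expansion extends to $F^+$ along a $\Delta$-embedding $\mathbb S(\kappa)\to\mathbb S(\kappa^+)$. This embedding fixes $t$, preserves order, and maps $\kappa[[t]]$ into $\kappa^+[[t]]$.

*Proof.* We first straighten $X$. Rescale it so that $Xt=1$, and complete it to a basis $X,Y_1,Y_2,\dots$ of the free $\kappa[[t]]$-module on $\Delta$, with $Y_it=0$. Replace $Y_i$ by $\sum_k(-t)^k(\operatorname{ad}X)^kY_i/k!$. This is still a basis, and now each $Y_i$ also commutes with $X$.

The map $b\mapsto\sum_k(-t)^kX^kb/k!$ embeds $\kappa$ in $\kappa[[t]]$, is the identity modulo $t$, and has image annihilated by $X$. Re-expand all series termwise with this image as the coefficient field, and call it $\kappa_0$. The ring $\kappa[[t]]$ and the order are unchanged. Now $X=d/dt$, and the $Y_i$ preserve $\kappa_0$ and act coefficientwise.

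In characteristic 0, two differential extensions of a differential field embed in a common one (Kolchin, 1973). Choose an algebraically closed $\Delta$-field $\Omega_0$ containing $F^+$ and $\mathbb S(\kappa_0)$ over $F$.

Given $\Omega_k\supseteq\mathbb S(\kappa_k)$, let $\kappa_{k+1}$ be the kernel of $X$ on $\Omega_k$. It is algebraically closed and preserved by the $Y_i$. By the Wronskian criterion, it is linearly disjoint from $\mathbb S(\kappa_k)$ over $\kappa_k$. Their compositum therefore embeds in $\mathbb S(\kappa_{k+1})$, compatibly with $X$ and the $Y_i$, and hence with $\Delta$. The members of $\Delta$ commute on this series field because they commute on $\kappa_{k+1}$ and $t$. Let $\Omega_{k+1}$ be an algebraically closed common extension of $\Omega_k$ and $\mathbb S(\kappa_{k+1})$ over the compositum.

Inside $\bigcup_k\Omega_k$, the subfield $\bigcup_k\mathbb S(\kappa_k)$ is algebraically closed and contains the whole kernel of $X$. For each permitted equation over it, this subfield contains a particular solution and a nonzero homogeneous solution. So it contains all solutions, and thus contains $F^+$. Take $\kappa^+:=\bigcup_k\kappa_k$. ∎

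#### Proof of Lemma 2.1

Start from $R(a^{(0)},\dots,a^{(2l)})^{\rm rc}$ and treat the activation gates in order of evaluation. If an argument $\gamma$ has $\nabla\gamma=0$, then by (G1) it equals its value over a rational point near $p_0$. Both it and the gate's output then lie in $R$, and we skip the gate. Otherwise we adjoin $C_\gamma$, which contains the output.

We prove by induction over gates that the current field $K$ satisfies:

**(H)** $K$ is stable and $\bar U\notin\bar K$. Every argument adjoined so far is transverse, and its $\pi$ satisfies $\bar K(\bar\pi)=\bar K(\bar U)$.

Initially (H) holds by (G3). Assume it holds at some stage. Since $\bar U+\bar V=c\in\bar R$, the elements $\bar U$ and $\bar U/\bar V$ generate the same extension of $\bar K$. We omit the bars on residues of $a^{(i)},u,v$ and their derivatives.

*Step 1: the residue fields.* No nonzero vector over $\bar K$ is parallel to $\bar N$, since that would put $\bar U/\bar V$ in $\bar K$. So the gradient of any $f\in K$ has the same size as its gradient along $\Sigma_\nu$. Hence $\partial_1,\partial_2,\partial_3$ are small on $K$ and act on $\bar K$.

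For $0\le j\le l$, build $K_j\subseteq K$ from $R(a^{(0)},\dots,a^{(2j)})^{\rm rc}$ by adjoining, in the same order, only the gates treated so far that have height at most $j$. Then $K_l=K$, and for $j\geq1$ the arguments of these gates lie in $K_{j-1}$.

By (H), Lemma 2.4 applies throughout the construction of $K_j$. It shows that every size present is that of a product of an element of $R$ and already available elements of the sets $C_\gamma$. In part (b), choose $e$ to be such a product. The factors from the current gate are annihilated by $X_i$. Thus $A_i=-X_ie/e$ is a $K_{j-1}$-linear combination of elements of earlier sets $C_{\gamma'}$.

Each of those elements is annihilated by a nonzero vector field over $K_{j-1}$. The operator ring $K_{j-1}[\partial_1,\partial_2,\partial_3]$ is an Ore domain, meaning that any two nonzero operators have a nonzero common left multiple. So some nonzero operator in this ring annihilates $A_i$. Divide it by its largest coefficient and take residues.

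Consequently, up to algebraic extensions, each enlargement of the residue field adjoins a solution of
$$\bar X_1\bar z=\bar A_1\bar z+\bar B_1.\tag{2.6}$$
Here $\bar X_1\neq0$ has coefficients in $\bar K_{j-1}$. The element $\bar A_1$ was present before the current gate, and is annihilated by a nonzero operator over $\bar K_{j-1}$.

*Step 2: each unit of height gains only two layers.* We show for $1\le j\le l$ that
$$\text{the six entries of }a^{(2j-1)},a^{(2j)}\text{ are algebraically independent over }\bar K_{j-1}.\tag{2.7}$$
For $j=1$ this follows from (G3). Assume (2.7) for $j$, and write $a=a^{(2j-1)}$ and $b=a^{(2j-2)}$. Then
$$\nabla a_r=\sum_qM_{rq}\,s'(b_q)\nabla b_q.\tag{2.8}$$
The $\nabla b_q$ form a basis of $\bar K_{j-1}^3$, the $s'(b_q)$ are algebraically independent over $\bar K_{j-1}$, and $M$ has no zero entries. So for each $r$, the three entries of $\nabla a_r$ are algebraically independent over $\bar K_{j-1}$.

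Fix $r$ and put $t:=1+e^{a_r}$. Let $\kappa$ be an algebraic closure of the differential field $\bar K_{j-1}(a,e^{a_q}:q\ne r)$. By (2.7), $t$ is transcendental over that field. Since $\nabla t=(t-1)\nabla a_r$, this gives an expansion of $E:=\bar K_{j-1}(a^{(2j-1)},a^{(2j)})$ in $\mathbb S(\kappa)$.

Every nonzero homogeneous polynomial over $\bar K_{j-1}$ takes a unit value at $\nabla t$. So in (2.6), $\bar X_1t$ is a unit, and (E2) gives $\operatorname{ord}\bar A_1\ge0$ once the earlier gates have been expanded. Apply Lemma 2.5 gate by gate to the composita of $E$ with the residue fields from Step 1. We conclude that, for each $r$,
$$\bar K_j\text{ has an expansion extending that of }E,\text{ with }s(a_r)=1-1/t.\tag{2.9}$$

Now let $j<l$. We use a classical criterion. Suppose nonzero $w_1,w_2,w_3$ satisfy $\nabla w_q=w_q\nabla\lambda_q$, with $\lambda_q$ in a differential field $F$. If the $w_q$ are algebraically dependent over $F$, then
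$$\nabla\langle k,\lambda\rangle=\nabla f/f\quad\text{for some }0\ne k\in\mathbb Z^3,\ f\in F^\times.\tag{2.10}$$
Indeed, take a shortest linear relation among monomials in the $w_q$, divide by one of its terms, and differentiate. By minimality, every remaining term has zero gradient.

Take $F=\bar K_j$ and $\lambda=a^{(2j)}$. Then $\langle k,\lambda\rangle=\sum_q(Mk)_q\,s(a_q)$. Choose $r$ with $(Mk)_r\ne0$ and use (2.9). The left side of (2.10) has order $-2$, contradicting (E1). So the entries of $e^{a^{(2j)}}$ are independent over $\bar K_j$.

Next take the rational function field $F=\bar K_j(e^{a^{(2j)}})$ and $\lambda=a^{(2j+1)}$. The left side of (2.10) has a double pole along some $1+e^{a_r^{(2j)}}=0$, while the right side has at most a simple pole. So the entries of $e^{a^{(2j+1)}}$ are independent over $F$. This proves (2.7) for $j+1$.

*Step 3: the next gate.* Its argument $\gamma$ lies in $K_{l-1}$, and we may assume $\nabla\gamma\ne0$. Write $a=a^{(2l-1)}$, and let $\omega\in\bar K_{l-1}^3$ be a nonzero normal to $\bar X_1,\bar X_2$.

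By (2.8), $\det(\nabla a_1,\nabla a_2,\omega)$ is a $\bar K_{l-1}$-linear combination of the three products $s'(b_q)s'(b_{q'})$ with $q<q'$. The combination is nontrivial, because all $2\times2$ minors of the first two rows of $M$ are nonzero. So the determinant is nonzero, and the span of $\bar X_1,\bar X_2$ over $\bar K_{l-1}(a)$ has a basis $X,Y$ with
$$Xa_1=Ya_2=1,\qquad Xa_2=Ya_1=0.$$
In particular,
$$Xu=Yv=s'(a_1),\qquad Yu=0,\qquad Xv=a_2s''(a_1).\tag{2.11}$$

Thus the matrix with rows $(\bar X_iu,\bar X_iv)$ is invertible. Since $\bar U/\bar V\notin\bar K$, the argument $\gamma$ is transverse, and
$$\bar\pi=-\frac{\bar U\bar X_1u+\bar V\bar X_1v}{\bar U\bar X_2u+\bar V\bar X_2v}$$
is an invertible fractional linear function of $\bar U/\bar V$. Hence $\bar K(\bar\pi)=\bar K(\bar U)$. By Lemma 2.4, the adjunction of $C_\gamma$ proceeds as long as $\bar U$ stays outside the residue field.

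Suppose $\bar U$ first enters at a step $L\subseteq L^+$. The commuting derivations $\bar X_1,\bar X_2$ of $\bar L$ extend to $\bar L(\bar z)$ by $\bar X_i\bar z=\bar A_i\bar z+\bar B_i$. They still commute, as one sees by taking residues in $X_1X_2z=X_2X_1z$. They extend uniquely to the algebraic extension $\bar L^+$.

The derivation that $D$ induces on residues agrees with $\bar X_1+\bar\pi\bar X_2$ on $\bar L(\bar z)$, and hence on $\bar L^+$. But $DU=U\,Du$ and $DV=V\,Dv$ in $\mathbb H$. So the matrix
$$\begin{pmatrix}Xu-X\bar U/\bar U&\ Yu-Y\bar U/\bar U\\ Xv-X\bar V/\bar V&\ Yv-Y\bar V/\bar V\end{pmatrix}$$
over $\bar L^+$ is singular.

Take the expansion (2.9) of $\bar K$ with $j=l$ and $r=1$. The reasoning for (2.6) applies to the present gate as well. So Lemma 2.5, with $\Delta=\{\bar X_1,\bar X_2\}$, extends this expansion to $\bar L^+$.

There $X,Y$ are regular and $Yt=0$. Also $s'(a_1)$ has order $-2$ and $s''(a_1)$ has order $-3$. By (2.11) and (E1), the diagonal entries of the matrix both have order $-2$. The upper right entry has order at least $0$, and the lower left has order at least $-3$. The determinant therefore has order exactly $-4$, so it is nonzero. This is a contradiction.

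Hence all of $C_\gamma$ is adjoined without $\bar U$ entering the residue field. The resulting field is stable, because $\nabla(\phi\circ\gamma)=(\phi'\circ\gamma)\nabla\gamma$. This restores (H).

After the last gate, the circuit's output lies in a stable field, contradicting (2.2). ∎

### 2.2 Upper bound

The deep network iterates one three-node layer and then adds two more layers.

**Lemma 2.6.** There are $f_\epsilon\in\mathfrak N(s;3,2l+1)$ converging pointwise to $U+V$ as $\epsilon\downarrow0$.

*Proof.* For $i\le2l-1$, let layer $i$ compute $s(a^{(i-1)})$. Then $a:=a^{(2l-1)}$ is a linear function of layer $2l-1$. Let layer $2l$ compute $s(a_1)$ and $s(a_1+\epsilon a_2)$. Linear functions of this layer include $u$ and
$$v_\epsilon:=\frac{s(a_1+\epsilon a_2)-s(a_1)}\epsilon\longrightarrow v.$$
The last layer and the output compute
$$f_\epsilon:=\frac{s(u+\ln\epsilon)+s(v_\epsilon+\ln\epsilon)}\epsilon=\frac{e^u}{1+\epsilon e^u}+\frac{e^{v_\epsilon}}{1+\epsilon e^{v_\epsilon}}\longrightarrow U+V.\qquad∎$$

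### 2.3 Proof of Theorems 1.1 and 1.2

For small $\delta$, the function $U+V-c$ is nonzero at all $n$ points. By Lemma 2.6, the network $f_\epsilon-c+1/2$ labels them all correctly once $\epsilon$ is small.

A pair whose two points receive the same prediction contributes one error. On the event of Lemma 2.2, every $g_\theta$ has at least $n/2-W$ such pairs. This proves Theorem 1.2.

For tame $\sigma$, the class $\mathfrak N(\sigma;m,l)$ is computed by one tame circuit of height $l$ with
$$W=5m+1+(l-1)m(m+1)\le6lm^2$$
parameters. Any sample satisfying the conclusion of Theorem 1.2 therefore proves Theorem 1.1. ∎

## 3 Related work

The form of both theorems follows Telgarsky (2015), whose lower bound counts the pieces of a piecewise affine function. Telgarsky (2016) extended that count to semialgebraic gates. Eldan and Shamir (2016) proved an exponential separation for very general activations, with one hidden layer in the shallow network.

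The closest result at arbitrary depth is due to Safran (2026). On $\mathbb R^d$, he separates ReLU networks of depth $k+1$ and width $O(d^4)$ from those of depth $k$ and width $2^d/(2d(k-1))$, with squared error $1/24$. His depths are adjacent, whereas Theorem 1.1 compares $l$ with $2l+1$. His gap is exponential in a growing dimension and concerns the ReLU. The gap here is unbounded, occurs at dimension and width 3, and holds against every tame activation, including the deep network's own. It does not improve the bounds for ReLU networks against ReLU networks.

Unrestricted weights are a known difficulty for smooth activations. Fixed architectures have limits that are not networks (Petersen, Raslan and Voigtlaender, 2021), and few lower bounds are known on Boolean inputs (Li, Reichman, Williams and Wu, 2026). Lemma 2.4 is what controls those limits here. Like the constructions of Telgarsky and Safran, ours uses very fine scales, so it lies outside the regime of the circuit-complexity barriers of Vardi and Shamir (2020).

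Some hypothesis on the activation is necessary. Building on Kolmogorov's superposition theorem, Maiorov and Pinkus (1999) constructed an analytic sigmoidal activation for which two hidden layers of fixed width are universal. In the other direction, the study of superpositions of univariate analytic functions and multivariate algebraic functions goes back to Ostrowski (1920).

Several tools are borrowed. Comparing poles with logarithmic derivatives, and criterion (2.10), belong to the theory of Liouville, Ostrowski and Kolchin; see Rosenlicht (1976). Tracking sizes and residues one generator at a time follows van den Dries, Macintyre and Marker (1994). Small derivations and logarithmic series are treated by Aschenbrenner, van den Dries and van der Hoeven (2017). Bounds like (2.1) are standard (Yomdin and Comte, 2004), and the parameter count in Lemma 2.2 is in the spirit of Sontag (1997).
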